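# A Tight Bound on Predicate Tests in Inductive Query Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** A Boolean inductive query of dimension $k$ can be answered by $k$ sub-queries, each consisting of a monotonic and an anti-monotonic part. Here dimension is taken independently of the pattern language. We determine how many of the underlying predicates must be tested on a pattern to evaluate these parts, when $t$ tests suffice to evaluate the query itself. First, we show that the canonical decomposition of De Raedt, Jaeger, Lee and Mannila can require $2^{t-1}/t$ tests, already for $k=1$. Secondly, we construct for every $r\ge0$ a decomposition into at most $k+r$ mutually exclusive sub-queries that requires $O((k+r)^2t^2/(r+1))$ tests. In particular, the minimal number of sub-queries is always attainable with $O(k^2t^2)$ tests. Thirdly, we prove a worst-case lower bound that matches this up to a constant factor, provided that $r=O(k)$ and $t$ is at least a sufficiently large constant times $\log 2k$.

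## 1 Introduction

An inductive query describes the patterns that a data mining system should return. De Raedt, Jaeger, Lee and Mannila [5] studied queries that are Boolean combinations of monotonic predicates, such as frequency thresholds on several datasets. Their method rewrites a query as

$$Q\equiv(M_1\wedge A_1)\vee\dots\vee(M_k\wedge A_k),$$

with $M_h$ monotonic and $A_h$ anti-monotonic, and passes each sub-query to a solver such as the level-wise version space algorithm [6]. The least possible $k$ is the *dimension* of $Q$, and their *canonical decomposition* attains it. This is optimal when all calls to the solver cost the same. Finer cost models, based for instance on data scans or covers tests, are left open in [5].

A level-wise solver works by evaluating $M_h$ and $A_h$ on candidate patterns. To do so it has to test the original predicates, and these tests are what requires access to the data. We therefore ask how much harder it is to evaluate the parts than to evaluate $Q$. Suppose that $Q$ can be evaluated on any pattern with $t$ adaptively chosen tests. Using one sub-query for each accepting sequence of tests preserves this cost, but may produce exponentially many sub-queries. The canonical decomposition has the fewest sub-queries, but we shall see that it may need exponentially many tests.

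We show that the two goals can be reconciled, and we determine the price. The worst-case number of tests for the best decomposition into at most $k+r$ sub-queries is

$$\Theta\!\left(\frac{k^2t^2}{r+1}\right).$$

This holds for $r=O(k)$ and $t\ge C\log 2k$, where $C$ is a constant. The second condition is mild, because $k\le2^t$ for every query. The upper bound does not depend on the number of predicates, and the sub-queries are mutually exclusive. The lower bound allows the sub-queries to overlap, and even to be combined by arbitrary set operations.

Apart from [5], the closest earlier work concerns the alternation number of a Boolean function [14]. Blais et al. [2] write a function of alternation number $a$, or its negation, as the parity of $a$ monotone functions. Amireddy, Jayasurya and Sarma [1] ask whether such components must be harder to compute than the function. For threshold circuits they obtain $2n+1$ easy components, where $n$ is the number of variables, and they reach the optimal number when all maximal chains alternate equally often. Our results answer the decision tree version of this question without that assumption. We know of no earlier polynomial upper bound, even for $k=1$.

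Section 2 defines the cost model, analyzes the canonical decomposition and states the main theorem. Section 3 gives a general way to build monotonic queries that are cheap to evaluate, and Section 4 derives the decomposition from it. The lower bounds are proved in Section 5. Section 6 restates the results for parities of monotone functions, and Section 7 concludes.

## 2 The Cost of a Decomposition

### 2.1 Queries and Tests

Let $\mathsf m_1,\dots,\mathsf m_n$ be monotonic predicates. As in the first stage of the decomposition in [5], we represent a pattern by the set $\mu\subseteq[n]=\{1,\dots,n\}$ of predicates that it satisfies. A *query* is then a function $Q:2^{[n]}\to\{0,1\}$, and $\mu$ is a *solution* if $Q(\mu)=1$. A function on $2^{[n]}$ is *monotonic* if it is nondecreasing under inclusion, and *anti-monotonic* if it is nonincreasing. Logarithms are to base 2.

**Definition 2.1** A *decomposition* of $Q$ into $K$ sub-queries is an equivalence $Q\equiv\bigvee_{h=1}^K(M_h\wedge A_h)$ with monotonic $M_h$ and anti-monotonic $A_h$. These $2K$ queries are its *parts*. The *dimension* $\dim(Q)$ is the least $K$ for which a decomposition exists.

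Such a decomposition is valid for every dataset and every pattern language in which the predicates are monotonic. We do not consider the further savings that a particular language may allow.

We use the following characterization [5, Theorems 1.3.6 and 1.5.2]. The dimension of a satisfiable query is the largest $k$ for which there is an *alternating chain* $\mu_1\subseteq\dots\subseteq\mu_{2k-1}$, that is, a chain in which exactly the sets of odd index are solutions.

**Definition 2.2** A *test* reveals whether $i\in\mu$ for one chosen $i$. The *cost* of a function on $2^{[n]}$ is the least depth of a decision tree of tests that computes it. The *cost of a decomposition* is the cost of the vector of all its parts.

Thus cost is measured per pattern, and the parts may share tests. Our upper bound needs only a weaker assumption than small cost.

**Definition 2.3** A *certificate* for $Q$ is a pair $(P,N)$ of disjoint subsets of $[n]$ such that $Q$ is constant on the sets $\mu$ with $P\subseteq\mu$ and $N\cap\mu=\emptyset$. These sets *satisfy* the certificate, the constant is its *value*, and $|P|+|N|$ is its *size*. The *width* of $Q$ is the least $t$ such that every $\mu$ satisfies a certificate of size at most $t$.

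Every path of a decision tree is a certificate, so the width is at most the cost.

### 2.2 The Canonical Decomposition

Let $I$ be the solution set of $Q$. The first canonical component $I_1$ consists of the $\mu\in I$ for which there are no $\mu'\notin I$ and $\mu''\in I$ with $\mu\subseteq\mu'\subseteq\mu''$. Further components are obtained by removing $I_1$ and repeating. The parts $M_h$ and $A_h$ define the upward and the downward closure of $I_h$ [5, Theorem 1.4.6].

**Example 2.4** Let $t\ge5$, and let $Y$ be a set of $t-1$ predicates. Call the subsets of $Y$ of size $\lfloor(t-1)/2\rfloor$ *codes*. Their number $B$ is at least $2^{t-1}/t$. Add one predicate $x_\gamma$ for each code $\gamma$, and let $Q(\mu)=1$ iff $\mu\cap Y$ is a code $\gamma$ and $x_\gamma\notin\mu$.

This query has cost at most $t$. Comparable solutions have the same code, so its dimension is 1. A set $\mu$ disjoint from $Y$ lies below a solution iff some $x_\gamma$ is missing from $\mu$. Deciding this takes $B$ tests in the worst case. Hence the canonical part $A_1$ has cost at least $B$.

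The components themselves can also be expensive. Let $Q'(\mu)=1$ iff $Q(\mu)=1$ or $\mu\cap Y=\emptyset$. This query has cost at most $t$ and dimension 2. A set disjoint from $Y$ belongs to its component $I_1$ iff it contains every $x_\gamma$. So every formula for $I_1$ has cost at least $B$. □

### 2.3 The Main Theorem

The problem we study is the following.

**Given** a query $Q$ of dimension $k$ and a number $r\ge0$ of additional calls to the solver,

**Find** a decomposition of $Q$ into at most $k+r$ sub-queries whose cost is small.

**Theorem 2.5**

(i) Let $k,t\ge1$ and $r\ge0$. Every query of dimension at most $k$ and width at most $t$ has a decomposition into at most $k+r$ mutually exclusive sub-queries whose cost is at most $192\,(k+r+1)^2t^2/(r+1)$.

(ii) For every integer $c\ge0$ there is a constant $C$ with the following property. For all $k\ge1$, $0\le r\le ck$ and $t\ge C\log2k$, there is a query of dimension $k$ and cost at most $t$ for which every decomposition into at most $k+r$ sub-queries has cost at least $k^2t^2/(C(r+1))$.

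(iii) There is a constant $C$ such that, for all $k\ge1$ and $t\ge C\log 2k$, there is a query of dimension $k$ and cost at most $t$ for which every decomposition into $k$ sub-queries has a single part of cost at least $k^2t^2/C$.

## 3 Monotonic Queries from Load Systems

The canonical parts ask whether a pattern lies above or below one of many witnesses, and each witness may depend on different predicates. We replace single witnesses by weighted combinations of witnesses. A predicate then has to be true only if the combination relies on it heavily.

We use a penalty that is a scaled form of Huber's function [10]:

$$\kappa(x)=\begin{cases}x^2&0\le x\le2,\\ 4x-4&x\ge2.\end{cases}$$

It is convex, nondecreasing and 4-Lipschitz, and $\kappa(0)=0$. It lies above its tangents, so

$$\kappa(x)\ge2yx-y^2\qquad(x\ge0,\ 0\le y\le2).\tag{1}$$

**Definition 3.1** A *load system* is a finite set $S$ together with numbers $p_i(\sigma)\ge0$ for $i\in[n]$ and $\sigma\in S$. A *weighting* is a vector $\pi\in\mathbb R_{\ge0}^S$. Its *mass* is $\|\pi\|=\sum_\sigma\pi(\sigma)$, and its *load* on $i$ is $p_i(\pi)=\sum_\sigma\pi(\sigma)p_i(\sigma)$. It *fits* $\mu$ if $p_i(\pi)\le1$ for all $i\notin\mu$.

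**Definition 3.2** Let $w:S\to\mathbb R$ and $\theta>0$. The *target* with *reward* $w$ and *threshold* $\theta$ is the set $W$ of weightings $\pi$ with $\Phi(\pi)\ge\theta$, where

$$\Phi(\pi)=\sum_{\sigma\in S}\pi(\sigma)w(\sigma)-\sum_{i=1}^n\kappa(p_i(\pi)).$$

The query $M_W$ is true on $\mu$ iff some $\pi\in W$ fits $\mu$.

Clearly $M_W$ is monotonic. The next theorem bounds its cost by the threshold alone.

**Theorem 3.3** Let $W_1\subseteq\dots\subseteq W_m$ be targets over one load system, all with thresholds at most $\theta$. Then the vector $(M_{W_1},\dots,M_{W_m})$ has cost less than $\theta$.

**Proof:** We maintain a weighting $\pi$, initially $0$. The invariant is that $p_i(\pi)\le1$ unless $i$ has been tested and found true. Each round has three steps.

1. Find the least $j$ such that some $z\in W_j$ has $p_i(z)\le1$ for all $i$ found false so far, and choose such a $z$. If there is no such $j$, report that all the queries are false, and stop.
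2. Let $\alpha\in[0,1]$ be the largest number such that $(1-\alpha)\pi+\alpha z$ has load at most 1 on every untested predicate. Replace $\pi$ by this weighting.
3. If $\pi\in W_j$, report that $M_{W_{j'}}$ is true exactly for $j'\ge j$, and stop. Otherwise $\alpha<1$, so by the maximality of $\alpha$ some untested $i$ has $p_i(\pi)=1$. Test one such $i$.

The invariant is preserved, so $\pi$ always fits the input $\mu$. By the choice of $j$, no element of a target $W_{j'}$ with $j'<j$ fits $\mu$. Both kinds of report are therefore correct. It remains to count the tests.

Suppose that rounds $1,\dots,R$ all end with a test. Let $z_a$ and $\alpha_a$ be the choices in round $a$, let $\pi_a$ be the resulting weighting, and put $\pi_0=0$. Let $W$ be the target used in round $R$, with function $\Phi$ and threshold $\theta_W$. The index $j$ never decreases, so $z_1,\dots,z_R\in W$. On the other hand, $\pi_R\notin W$. Define

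$$\beta_a=\prod_{b=1}^a(1-\alpha_b)\in(0,1],\qquad\gamma_a=\theta_W-\Phi(\pi_a),$$

$$E_{a,i}=(1-\alpha_a)\,\kappa(p_i(\pi_{a-1}))+\alpha_a\,\kappa(p_i(z_a))-\kappa(p_i(\pi_a)).$$

By convexity, $E_{a,i}\ge0$. Since the reward term of $\Phi$ is linear,

$$\Phi(\pi_a)=(1-\alpha_a)\Phi(\pi_{a-1})+\alpha_a\Phi(z_a)+\sum_iE_{a,i}.$$

As $\Phi(z_a)\ge\theta_W$, this gives $\gamma_a\le(1-\alpha_a)\gamma_{a-1}-\sum_iE_{a,i}$. Divide by $\beta_a$ and sum over $a$. Using $\beta_0=1$, $\gamma_0=\theta_W$ and $\gamma_R>0$, we obtain

$$\sum_{i=1}^n\sum_{a=1}^R\frac{E_{a,i}}{\beta_a}<\theta_W.\tag{2}$$

We show that every tested predicate contributes at least 1 to this sum. Let $i$ be tested in round $e$, and let $a\le e$. Both $u=p_i(\pi_{a-1})$ and $v=p_i(\pi_a)$ lie in $[0,1]$, and $\alpha_ap_i(z_a)=v-(1-\alpha_a)u$. Apply (1) with $x=p_i(z_a)$ and $y=v+\beta_a$:

$$E_{a,i}\ge(1-\alpha_a)u^2+2y\bigl(v-(1-\alpha_a)u\bigr)-\alpha_ay^2-v^2=(1-\alpha_a)(y-u)^2-(y-v)^2.$$

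Since $d^2/\beta\ge2d-\beta$ for all real $d$ and all $\beta>0$,

$$\frac{E_{a,i}}{\beta_a}\ge\frac{(y-u)^2}{\beta_{a-1}}-\beta_a\ge2(v-u)-(\beta_{a-1}-\beta_a).$$

Summed over $a=1,\dots,e$, the right side telescopes to $2p_i(\pi_e)-(1-\beta_e)\ge1$. Hence (2) yields $R<\theta_W\le\theta$. □

Step 2 is the usual step of a primal active-set method in convex optimization: move towards a goal until a new constraint becomes tight. The following example shows the theorem in its simplest use.

**Example 3.4** Let $U$ be a negation-free DNF with terms of length at most $a$, and let $V$ be a negation-free CNF with clauses of length at most $b$, where $a,b\ge1$. Suppose that $U$ implies $V$. A classical argument [3, 9, 15] gives a query of cost at most $ab$ between $U$ and $V$, but that query need not be monotonic. We obtain a monotonic one of cost at most $4ab$.

Let $S$ be the set of terms of $U$, with $p_i(\sigma)=1$ if $i$ occurs in $\sigma$, and $0$ otherwise. Take the constant reward $4a+1/(2b)$ and the threshold $4ab+1$.

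If $\mu$ satisfies a term, then weight $x$ on that term fits $\mu$ and has $\Phi\ge x/(2b)$. Taking $x$ large gives $M_W(\mu)=1$. If $\mu$ falsifies a clause, then a weighting that fits $\mu$ has mass at most $b$, because every term meets the clause. So $\Phi\le4ab+1/2$, and $M_W(\mu)=0$. □

## 4 Query Decomposition

Fix a query $Q$ of width at most $t$, where $t\ge1$. In this section all certificates have size at most $t$. Our witnesses are short descriptions of alternating chains.

**Definition 4.1** A *trace* of length $l\ge0$ is a sequence $\sigma=((P_1,N_1),\dots,(P_l,N_l))$ of certificates such that the $e$-th certificate has value $e\bmod2$, and $P_e\cap N_{e'}=\emptyset$ whenever $e<e'$. We write $|\sigma|=l$ and define $p_i(\sigma)=|\{e:i\in P_e\}|$.

The set $P_1\cup\dots\cup P_e$ satisfies the $e$-th certificate. These sets form a chain on which $Q$ takes the values $1,0,1,\dots$, so

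$$|\sigma|\le2\dim(Q).\tag{3}$$

**Lemma 4.2** Let $\sigma$ be a trace, and let $(P,N)$ be a certificate of value $(|\sigma|+1)\bmod2$. There is a trace $\sigma'$ with $|\sigma'|\equiv|\sigma|+1\pmod2$ such that

$$|\sigma'|\ge|\sigma|+1-2\sum_{i\in N}p_i(\sigma).$$

Moreover, $p_i(\sigma')\le p_i(\sigma)+1$ for $i\in P$, and $p_i(\sigma')\le p_i(\sigma)$ for $i\notin P$.

**Proof:** Call an entry $(P_e,N_e)$ of $\sigma$ *bad* if $P_e$ meets $N$. There are at most $\sum_{i\in N}p_i(\sigma)$ bad entries. Append $(P,N)$ to $\sigma$. While a bad entry remains, delete the leftmost one together with its successor. The successor always exists, since once the appended entry has been deleted no bad entry is left.

Deleting two consecutive entries preserves the pattern of values $1,0,1,\dots$. The final sequence has no bad entry, so it is a trace, and it satisfies the stated bounds. □

**Theorem 4.3** Let $a\ge1$ and $r\ge0$ be integers, and suppose that all traces have length at most $a$. Then there is a monotonic function $\ell:2^{[n]}\to\{0,\dots,a+2r\}$ with $\ell(\mu)\equiv Q(\mu)\pmod2$ for all $\mu$, whose cost is at most $48\,(a+2r+2)^2t^2/(r+1)$.

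**Proof:** Put

$$J=a+2r+1,\qquad\Lambda=\frac{4t(J+1)}{r+1}.$$

Note that $\Lambda\ge8t$. The traces of even length form one load system, and those of odd length form another. For $0\le j\le J$, let $W_j$ be the target over the traces of length congruent to $j$ modulo 2, with

$$w_j(\sigma)=\Lambda(|\sigma|-j)+4t(j+1),\qquad\theta_j=2\Lambda t(3J-j).$$

Write $\Phi_j$ for its function and $U_j$ for the monotonic query $M_{W_j}$. We establish four properties.

*(a) $U_0$ is always true.* The empty trace has no load and has reward $4t>0$. A sufficiently large weight on it lies in $W_0$ and fits every $\mu$.

*(b) $U_J$ is always false.* A trace of length congruent to $J$ has length at most $a-1=J-2(r+1)$. Its reward is at most $-2\Lambda(r+1)+4t(J+1)<0$. So $W_J$ is empty.

*(c) If $j<J$, $U_j(\mu)=1$ and $Q(\mu)\equiv j+1\pmod 2$, then $U_{j+1}(\mu)=1$.* Let $\pi\in W_j$ fit $\mu$, and let $(P,N)$ be a certificate satisfied by $\mu$. Form $\pi'$ by moving the weight of each trace $\sigma$ to the trace $\sigma'$ of Lemma 4.2.

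Loads increase only on $P$, and there by at most $\|\pi\|$. Since $P\subseteq\mu$, the weighting $\pi'$ fits $\mu$. Since $\kappa$ is nondecreasing and 4-Lipschitz, the total penalty increases by at most $4t\|\pi\|$. For the rewards, the lemma gives

$$w_{j+1}(\sigma')\ge w_j(\sigma)+4t-2\Lambda\sum_{i\in N}p_i(\sigma).$$

The term $4t$ pays for the additional penalty. As $N\cap\mu=\emptyset$, we have $p_i(\pi)\le1$ for all $i\in N$. Therefore

$$\Phi_{j+1}(\pi')\ge\Phi_j(\pi)-2\Lambda\sum_{i\in N}p_i(\pi)\ge\theta_j-2\Lambda t=\theta_{j+1}.$$

*(d) $W_{j+2}\subseteq W_j$ for $j\le J-2$.* All rewards are at most $\Lambda a+4t\le\Lambda J$, and all thresholds are at least $4\Lambda tJ$. Hence every $\pi\in W_{j+2}$ has mass at least $4t$. Since $w_j-w_{j+2}=2\Lambda-8t\ge\Lambda$,

$$\Phi_j(\pi)\ge\theta_{j+2}+4\Lambda t=\theta_j.$$

Now define $\ell(\mu)=\max\{j:U_j(\mu)=1\}$. By (a) and (b), its values lie in $\{0,\dots,J-1\}$. It is monotonic because the $U_j$ are, and it has the parity of $Q$ by (c). By (d), Theorem 3.3 applies to the targets of even index, and also to those of odd index. So $\ell$ has cost at most

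$$2\theta_0=12\Lambda tJ=\frac{48J(J+1)t^2}{r+1}.\qquad\square$$

**Proof of Theorem 2.5(i):** By (3), Theorem 4.3 applies with $a=2k$. For $h=1,\dots,k+r$, let $M_h$ be the query $\ell\ge2h-1$, and let $A_h$ be the query $\ell\le2h-1$. The sub-queries $M_h\wedge A_h$ are mutually exclusive, and their disjunction says that $\ell$ is odd. The value of $\ell$ determines all the parts. □

## 5 Lower Bounds

We build a query whose chains pass through a sequence of stages. Certain stages exclude one another, which keeps the dimension small. A decomposition of low cost cannot tell which of them a pattern has excluded, and so it needs additional sub-queries.

### 5.1 Staged Queries

In a block of $2b$ predicates we can choose $2^b$ distinct subsets of size $b$, which we again call *codes*. The block *holds* a code in $\mu$ if its intersection with $\mu$ equals that code. Along a chain, a block can hold at most one code.

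**Lemma 5.1** Let $F_1,\dots,F_s$ be DNF formulas over a set $V$ of predicates, each with at most $2^b$ terms of at most $b$ literals. There are a set $V'$ of further predicates, sets $\nu_0\subseteq\dots\subseteq\nu_s\subseteq V'$, and a query $Q$ over $V\cup V'$ with the following properties.

(a) $Q$ has cost at most $3b+\lceil\log(2s+1)\rceil$, and it is false on $\emptyset$ and on $V\cup V'$.

(b) If $\dim(Q)=d$, then there are $j_1<\dots<j_d$ and $x_1\subseteq\dots\subseteq x_d\subseteq V$ such that $x_e$ satisfies $F_{j_e}$ for each $e$.

(c) $Q(x\cup\nu_j)=0$ for all $x\subseteq V$ and all $j$. If $x$ satisfies $F_j$, then some solution lies between $x\cup\nu_{j-1}$ and $x\cup\nu_j$.

**Proof:** Let $\beta=\lceil\log(2s+1)\rceil$, and introduce predicates $c_1,\dots,c_{2^\beta-1}$. Define $\mathrm{count}(\mu)\in\{0,\dots,2^\beta-1\}$ by binary search. Let $v$ be the least element of the upper half of the current interval. Continue in the upper half if $c_v\in\mu$, and in the lower half otherwise.

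This takes $\beta$ tests. If exactly $c_1,\dots,c_v$ are true, the result is $v$. The function is monotonic, because at the first test on which $\mu\subseteq\mu'$ differ, it is $\mu'$ that moves to the upper half.

For each $j$, introduce an *address block* of $2b$ predicates, and assign distinct codes to the terms of $F_j$. Let $Q(\mu)=1$ iff, for some $j\in[s]$, we have $\mathrm{count}(\mu)=2j-1$, address block $j$ holds the code of a term of $F_j$, and $\mu$ satisfies that term. Property (a) follows directly.

Two comparable solutions with the same count use the same code and the same term, so every set between them is a solution. Hence the counts of the solutions in an alternating chain strictly increase, which gives (b).

Let $\nu_j$ consist of $c_1,\dots,c_{2j}$ and the entire address blocks $1,\dots,j$. Then $x\cup\nu_j$ has even count and is not a solution. If $x$ satisfies a term of $F_j$, then adding $c_{2j-1}$ and the code of this term to $x\cup\nu_{j-1}$ gives the solution required in (c). □

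We call the $F_j$ *stages*. Given a decomposition of $Q$ into $K$ sub-queries, let $\lambda(\mu)$ be the number of true queries among $M_1,\neg A_1,\dots,M_K,\neg A_K$. This function is monotonic, takes values between $0$ and $2K$, and costs no more than the decomposition. If $\mu\subseteq\mu'$ and $Q(\mu)\ne Q(\mu')$, then some part changes, so $\lambda(\mu)<\lambda(\mu')$. By property (c), for $x\subseteq V$ and $j\le j'$,

$$\lambda(x\cup\nu_{j'})\ge\lambda(x\cup\nu_j)+2\,\bigl|\{l:j<l\le j',\ x\text{ satisfies }F_l\}\bigr|.\tag{4}$$

All that we use about a decomposition is that $Q$ is a function of $2K$ monotonic queries. The lower bounds therefore also cover plans that combine $K$ sub-queries by arbitrary set operations.

### 5.2 The Hard Queries

Let $k,r,c$ be as in Theorem 2.5(ii), and let $\tau\ge1$ be an integer to be chosen below. Put

$$L=2c+2,\qquad\rho=\min(k,r+1).$$

Then $c\rho\ge r$. Let $g\ge1$ be the largest integer such that

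$$k_0:=\rho\bigl(L(g-1)+1\bigr)\le k.$$

By maximality, $k<\rho(Lg+1)$, so

$$g\ge\frac{k}{(L+1)\rho}.\tag{5}$$

Put $q=g\tau$, and partition $[q]$ into intervals $B_1,\dots,B_g$ of length $\tau$.

We need a set $H\subseteq[q]^\tau$ that meets every product $Z_1\times\dots\times Z_\tau$ of subsets of $[q]$ of size at least $q/2$. This is a hitting set for combinatorial rectangles (cf. [13]), and the standard random choice gives $|H|\le q\tau2^\tau$. Indeed, that many independent uniform tuples miss a fixed product with probability at most $e^{-q\tau}$, and there are at most $2^{q\tau}$ products.

For each *layer* $i\in[L]$ and *copy* $u\in[\rho]$, the set $V$ contains a $q\times q$ matrix $X_{i,u}$ of predicates. It also contains a block $Y_{i,u}$ of $2\lceil\log(q+1)\rceil$ predicates, with codes numbered $0,\dots,q$.

There is one stage for each triple $(i,u,h)\in[L]\times[\rho]\times[g]$, in lexicographic order. It has the following terms.

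- If $h<g$, there is a *default term*, which says that $Y_{i,u}$ holds code 0.
- For every $e\in[q]$ and all $\eta^1,\dots,\eta^{i-1}\in H$, there is a *proper term*, which says that:
  1. $Y_{i,u}$ holds code $e$;
  2. the entries of $X_{i,u}$ in row $e$ and the columns of $B_h$ are true;
  3. for each $i'<i$ and $v\in[\tau]$, the entry of $X_{i',u}$ in the $v$-th row of $B_h$ and column $\eta^{i'}_v$ is false.

After these come $k-k_0$ *trivial* stages, each consisting of the empty term. Let $Q$ be the query that Lemma 5.1 provides for this sequence.

**Lemma 5.2** The query $Q$ has dimension $k$. Its cost is at most $C_0(\tau+\log2k)$, where $C_0$ depends only on $c$.

**Proof:** There are $k+\rho(L-1)\le Lk$ stages. Each has at most $1+q|H|^{L-1}$ terms, of at most $L\tau+2\lceil\log(q+1)\rceil$ literals. Since $q\le k\tau$, the cost bound follows from Lemma 5.1(a).

Consider stages and a chain as in Lemma 5.1(b). Call $(i,u)$ *complete* if all $g$ stages $(i,u,h)$ occur among these stages. Stage $(i,u,g)$ has no default term, and $Y_{i,u}$ holds at most one code along the chain. So all stages of a complete pair use proper terms with the same $e$. From stage $(i,u,g)$ on, row $e$ of $X_{i,u}$ is then entirely true.

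If $(i',u)$ with $i'>i$ were also complete, its stage $(i',u,h)$ with $e\in B_h$ would require a false entry in this row. Hence each copy has at most one complete layer, and

$$\dim(Q)\le\rho\bigl(L(g-1)+1\bigr)+(k-k_0)=k.$$

Conversely, let $x$ consist of all entries of the matrices of layer 1, code 1 in each block $Y_{1,u}$, and code 0 in all other blocks $Y_{i,u}$. Then $x$ satisfies $k$ stages, and Lemma 5.1(c) gives $\dim(Q)\ge k$. □

For $t\ge2C_0\log2k$ we choose $\tau=\lfloor t/(2C_0)\rfloor$. Then $Q$ has cost at most $t$, and $\tau\ge t/(4C_0)$.

### 5.3 The Adversary

Call a subset of $V$ *sparse* if it contains at most $q/2$ entries of each row of each matrix. By the choice of $H$, if the matrices of the layers before $i$ are set sparsely, then in each stage of layer $i$ condition 3 holds for some choice of the tuples.

We may assume that a decision tree never repeats a test. Our adversary answers *true* to the first $\lfloor q/2\rfloor$ tests in each row, and *false* to all later ones. A matrix *survives* if one of its rows receives no answer *false*. A matrix that does not survive has received more than $q^2/2$ tests.

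The answers can be completed in two ways. Setting all untested entries to false gives a sparse set. Setting them all to true gives an entirely true row in every surviving matrix.

**Proof of Theorem 2.5(ii):** Suppose that $Q$ has a decomposition into $K$ sub-queries of cost at most $\rho q^2/4$. We show that $K>k+r$.

Write $\bar\nu_i=\nu_{i\rho g}$. We construct sparse sets $\emptyset=x_0\subseteq\dots\subseteq x_L$, where $x_i$ contains only predicates of layers $1,\dots,i$, such that

$$\lambda(x_i\cup\bar\nu_i)\ge\lambda(x_{i-1}\cup\bar\nu_{i-1})+2\rho(g-1)+\rho+1.\tag{6}$$

Given $x_{i-1}$, run an optimal decision tree for $\lambda$. Tests of the matrices of layer $i$ are answered by the adversary. The predicates in $x_{i-1}$, in $\bar\nu_i$ and in the blocks $Y_{i,1},\dots,Y_{i,\rho}$ are true, and all remaining predicates are false. Fewer than $\rho/2$ matrices of layer $i$ fail to survive, so at least $(\rho+1)/2$ survive.

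Let $x_i$ and $x_i^+$ be the subsets of $V$ obtained by setting the untested entries of layer $i$ to false and to true, respectively. Then $x_i$ is sparse. Both inputs reach the same leaf, so

$$\lambda(x_i\cup\bar\nu_i)=\lambda(x_i^+\cup\bar\nu_i).$$

Obtain $y$ from $x_i^+$ by reducing each block $Y_{i,u}$ to a code. Use the code of an entirely true row if $X_{i,u}$ survives, and code 0 otherwise. Then $x_{i-1}\subseteq y\subseteq x_i^+$, and $y$ agrees with the sparse set $x_{i-1}$ on the earlier layers.

In layer $i$, the set $y$ therefore satisfies all $g$ stages of each surviving copy and $g-1$ stages of each other copy. These are at least $\rho(g-1)+(\rho+1)/2$ stages. Applying (4) to $y$, and using the monotonicity of $\lambda$, gives (6).

Now sum (6) over $i$, and apply (4) to $x_L$ and the trivial stages. Since $0\le\lambda\le2K$,

$$K\ge L\rho(g-1)+\frac{L(\rho+1)}2+k-k_0=k+c\rho+c+1>k+r.$$

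Thus every decomposition into at most $k+r$ sub-queries has cost greater than $\rho q^2/4$. By (5), the choice of $\tau$, and $\rho\le r+1$,

$$\frac{\rho q^2}4\ge\frac{k^2\tau^2}{4(L+1)^2\rho}\ge\frac{k^2t^2}{64\,C_0^2(L+1)^2(r+1)}.\qquad\square$$

This argument leaves open that the tests are spread over many cheap parts. For minimal decompositions the default terms rule this out.

**Proof of Theorem 2.5(iii):** Take $c=r=0$. Then $L=2$, $\rho=1$, $g=\lceil k/2\rceil$ and $k_0=2g-1$. We drop the index $u$. Fix a decomposition into $k$ sub-queries, and for $x\subseteq X_1$ put $\omega(x)=x\cup Y_1\cup\nu_g$.

Together with code 0 of $Y_1$, the set $x$ satisfies $g-1$ stages of layer 1. If $x$ contains an entire row, then together with the code of that row it satisfies all $g$ stages. By (4) and monotonicity,

$$\lambda(\omega(x))\ge2g-2,\quad\text{and}\quad\lambda(\omega(x))\ge2g\ \text{ if $x$ contains an entire row.}\tag{7}$$

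Together with code 0 of $Y_2$, the set $x\cup Y_1$ satisfies $(g-1)+(k-k_0)=k-g$ of the stages after layer 1. If $x$ is sparse, then $x\cup Y_1\cup X_2$ together with code 1 of $Y_2$ satisfies $k-g+1$ of them. Since $\lambda\le2k$, (4) and monotonicity give

$$\lambda(\omega(x))\le2g,\quad\text{and}\quad\lambda(\omega(x))\le2g-2\ \text{ if $x$ is sparse.}\tag{8}$$

In particular, $\lambda(\omega(X_1))-\lambda(\omega(\emptyset))\le2$. So at most two parts are nonconstant on the sets $\omega(x)$.

If every part had cost at most $q^2/4$, then $x\mapsto\lambda(\omega(x))$ would have a decision tree of depth at most $q^2/2$. Against this tree the matrix $X_1$ survives. A sparse set and a set containing an entire row would then reach the same leaf, contradicting (7) and (8). Hence some part has cost greater than $q^2/4\ge k^2t^2/(256\,C_0^2)$. □

## 6 Normal Forms

The results can be stated without reference to version spaces. The *alternation number* of a Boolean function is the largest number of times its value changes along a chain. In the usual terminology, our width is certificate complexity and our cost is decision tree depth.

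**Theorem 6.1** Let $f$ be a Boolean function with $f(\emptyset)=0$, alternation number $a\ge1$ and width at most $t$. Then $f=f_1\oplus\dots\oplus f_a$ for monotone functions $f_1\ge\dots\ge f_a$ that are computed together by one decision tree of depth at most $48(a+2)^2t^2$.

Conversely, there is a constant $C$ such that the following holds for all even $a\ge2$ and all $t\ge C\log a$. There is a function $f$ as above, of cost at most $t$, such that in every representation of $f$ as a function of $a$ monotone functions, one of them has cost at least $a^2t^2/C$.

**Proof:** A trace of length $l$ gives a chain that starts at $\emptyset$ and has $l$ changes of value, so $l\le a$. Apply Theorem 4.3 with $r=0$, and let $f_j$ be the query $\ell\ge j$.

For the converse, take the query of Theorem 2.5(iii) with $k=a/2$. It is false on the empty set and on the full set, so its alternation number is $2k=a$. As noted after (4), the lower bound proof applies to any $2k$ monotone functions that determine it. □

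## 7 Conclusions

Minimizing the number of calls to a version space solver need not make each evaluation exponentially more expensive for queries of small dimension. The canonical decomposition can have exponential cost already in dimension one, whereas another decomposition with the same number of disjoint components has cost $O(k^2t^2)$. For $t\ge C\log2k$ this is best possible in the worst case, and $r=O(k)$ additional calls reduce the worst-case cost by a factor of order exactly $r+1$.

Several lines of research are related to these results. Within inductive querying, [5] bounds the number of sub-queries and shows that recognizing dimension one is co-NP complete. Neither result concerns the evaluation of the parts. In the theory of Boolean functions, the alternation number goes back to Markov's work on negations [14]. Lin and Zhang [12] use it to relate complexity measures of the function itself. Dinesh and Sarma [8] show that it can be exponential in the decision tree depth, and the counter in Lemma 5.1 rests on the same phenomenon.

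Decompositions into monotone functions have been used for learning [2, 4] and for decision trees with monotone queries [1]. For circuit size, restricting negations can cause a superpolynomial increase even when the function is monotone [11]. Theorem 6.1 shows that decision tree depth behaves differently: the fewest monotone components can always be obtained at a cost polynomial in the depth and the alternation number.

Three questions remain open. First, our decomposition depends only on the query, but we give no efficient procedure for constructing it, and we do not control the size of its borders on the data. Secondly, the bounds match only for $r=O(k)$, and we do not know the trade-off for much larger numbers of calls. Thirdly, we count tests on one pattern at a time. It would be useful to know how far they can be shared between the patterns that a solver visits, for instance within the query algebra of [7].
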